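\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath, amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{cor*}{Corollary}
\renewcommand{\proofname}{\bf Proof}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\C{\mathcal{C}}
\def\I{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title[The maximal $k$-spacing of circular $\beta$-ensembles]{On the weak limit law of the maximal $k$-spacing of circular $\beta$-ensembles for $k\le n^{1-\varepsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the length of the largest arc straddling $k-1$ points of the circular $\beta$-ensemble of size $n$ has a Gumbel limit, for every fixed $\beta>0$ and every sequence $1\le k\le n^{1-\varepsilon}$. We find the scale of the fluctuations and the leading term of the excess of this length over $k$ mean spacings. For fixed $k$ we show that the conclusion of Watson's theorem on $m$-dependent sequences remains valid, and for Haar unitary matrices we then obtain the centring in closed form. The proof uses convexity in place of mixing.
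\end{abstract}

\maketitle

\section{Introduction and the main results}

The largest sum of $k$ consecutive spacings of a random point set, called its maximal $k$-spacing, measures the worst shortage of points on the scale $k$. For $n$ i.i.d.\ uniform points its almost sure behaviour was described in~\cite{DD}. Its weak limit for fixed $k$ was found by Mijatovi\'c and Vysotsky~\cite{MV}: in units of the mean spacing, it is $\log n+(k-1)\log\log n-\log(k-1)!$ plus an asymptotically Gumbel term. Their proof rests on Watson's theorem~\cite{Watson}, by which an $m$-dependent stationary sequence whose large values do not cluster has the same maximum, in the limit, as an i.i.d.\ sequence. They also observed that the maxima of the odd and of the even $2$-spacings are asymptotically independent.

In this paper we study these questions for eigenvalues of random matrices, and we let $k$ grow polynomially in $n$. The spacings now have long-range dependence, and their moving sums over long windows form a logarithmically correlated field.

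Fix $\beta>0$. The \textit{circular $\beta$-ensemble}, scaled to unit mean spacing, consists of $n$ points on the circle $\R/n\Z$ with joint density proportional to
$$\prod_{i<j}\Bigl|\sin\frac{\pi(x_j-x_i)}{n}\Bigr|^\beta .$$
For $\beta=2$ these are the rescaled eigenangles of a Haar unitary matrix, while $\beta=0$ would give i.i.d.\ points. Extend the configuration periodically to $\R$ and label it in increasing order, starting from a uniformly chosen point $x_0$, so that $x_{i+n}=x_i+n$. Put
$$S_i:=x_{i+k}-x_i,\qquad M_n^{(k)}:=\max_{0\le i<n}S_i .$$
The sequence $(S_i)$ is stationary with mean $k$.

Earlier work concerns $k=1$. For $\beta=2$, the first order of the largest gap was found by Ben Arous and Bourgade~\cite{BB} and its Gumbel limit by Feng and Wei~\cite{FW}; see~\cite{Charlier} for unitary-invariant Hermitian ensembles. For general $\beta$, an upper tail bound for the largest gaps is given in~\cite{Gap1}. On the macroscopic scale, the extremes of the logarithm of the characteristic polynomial are studied in~\cite{CMN,PZ}. We know of no earlier limit law for $M_n^{(k)}$ with $k\ge2$, even for $\beta=2$.

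Our result involves the rate function $I$ of Holcomb and Valk\'o~\cite{HV}. In our units it is the continuous, convex, strictly decreasing function on $[0,1]$ with $I(0)=\pi^2/16$ and $I(1)=0$ that is given, in terms of a parameter $0<\nu\le1$, by
$$u=\frac\pi4 e(\nu)\int_\nu^1\frac{dx}{e(x)^2},\qquad I(u)=\frac{\pi^2\nu}{16}-\frac{\pi u\, e(\nu)}4,\qquad e(\nu):=\int_0^{\pi/2}\frac{\nu\cos^2x\,dx}{\sqrt{1-\nu\sin^2x}} .$$
These formulas give $I'(u)=-\pi e(\nu)/2$. For $0\le\kappa<s$ put $\Lambda_\kappa(s):=\beta s^2I(\kappa/s)$. This function of $s$ is convex and continuously differentiable, and increases strictly from $0$ to $\infty$.

\begin{theo}\label{thm:main}
Let $\beta>0$ and $0<\varepsilon<1$, and let $k=k_n$ be any integers with $1\le k\le n^{1-\varepsilon}$. There are constants $a_n>0$ and $b_n$ such that
$$a_n\bigl(M_n^{(k)}-b_n\bigr)\tod G\qquad\text{as }n\to\infty,$$
where $\P(G\le x)=\exp(-e^{-x})$. They have the following asymptotics.
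\begin{enumerate}
\item[(i)] If $k/\sqrt{\log n}\to\kappa\in[0,\infty)$ and $\sigma$ is the root of $\Lambda_\kappa(\sigma)=1$, then
$$b_n\sim\sigma\sqrt{\log n},\qquad a_n\sim\Lambda_\kappa'(\sigma)\sqrt{\log n}.$$
\item[(ii)] If $k/\sqrt{\log n}\to\infty$, then
$$b_n-k\sim\frac2\pi\sqrt{\frac{\log n}{\beta}\,\log\frac{k}{\sqrt{\log n}}},\qquad a_n\sim\pi\sqrt{\frac{\beta\log n}{\log(k/\sqrt{\log n})}} .$$
\end{enumerate}
\end{theo}

For example, if $k=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, then $M_n^{(k)}$ exceeds $k$ by about $\frac2\pi\sqrt{\alpha/\beta}\,\log n$ and fluctuates on the scale of a single spacing. For growing $k$, the centring $b_n$ is defined as a quantile, and we identify only the terms displayed above. We do not treat $k=n^{1-o(1)}$. For $k$ proportional to $n$, the results of~\cite{PZ} suggest that the Gumbel law acquires a random shift.

For fixed $k$ we can say more. Let $N_\infty(s)$ be the number of points in $(0,s]$ of the $\mathrm{Sine}_\beta$ process of unit intensity, which is the local limit of the ensemble~\cite{KS,Nakano,VV1}, and put $Q_\infty(k,s):=\E(k-N_\infty(s))_+$.

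\begin{theo}\label{thm:fixed}
Let $\beta>0$ and $k\ge1$ be fixed, and let $a_n:=\frac\pi2\sqrt{\beta\log n}$. Then the convergence in Theorem~\ref{thm:main} holds with any $b_n$ that satisfies one of the two equivalent conditions
\begin{equation}\label{eq:centring}
n\,\P(S_0>b_n)\to1,\qquad na_nQ_\infty(k,b_n)\to1 .
\end{equation}
Moreover, the $k$ random variables
$$a_n\bigl(\max\{S_i:\ 0\le i<n,\ i\equiv q \bmod k\}-b_n\bigr)+\log k,\qquad 0\le q<k,$$
converge jointly in distribution to independent copies of $G$.
\end{theo}

The first condition in~\eqref{eq:centring} is the one in Watson's theorem. The second reduces the centring to large gap asymptotics. These are studied for general $\beta$ in~\cite{VV2,Gap2} and are classical for $\beta=2$, where we get a counterpart of the formula of~\cite{MV}.

\begin{cor*}
Let $\beta=2$, let $k\ge1$ be fixed, and put $w_n:=\sqrt{2\log n}$. Then
$$w_n\Bigl(\frac\pi2M_n^{(k)}-w_n-2(k-1)\Bigr)-\Bigl(\frac34-\frac{(k-1)^2}2\Bigr)\log w_n-c_k\tod G,$$
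where
$$c_k:=\frac{\log2}{12}+3\zeta'(-1)+\log\frac\pi2+2(k-1)^2+\sum_{j=0}^{k-2}\log\frac{j!}{4\sqrt\pi\,8^j}.$$
\end{cor*}

For $k=1$ this agrees with~\cite{FW}. Each further point allowed inside the arc lengthens it by $4/\pi+o(1)$ mean spacings, against $\log\log n$ for uniform points.

Let us explain what replaces $m$-dependence. The joint density of the spacings is log-concave, and being a local maximum of $(S_i)$ is a convex constraint. Hence the expected number of local maxima above a level $t$ is log-concave in $t$. On the other hand, we can raise or lower one high local maximum, and leave all the others unchanged, by a cheap deformation of the circle. This gives almost the reverse inequality. Together the two force the overshoot of a local maximum to be asymptotically independent of the other high local maxima. The extreme ones are therefore close to an independent thinning of those above a slightly lower level, whose number is concentrated by the Brascamp--Lieb inequality.

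Several ingredients are borrowed. Deforming in two opposite directions is the device of Mermin--Wagner arguments~\cite{FP}. Log-concavity of spacings is used in~\cite{Boursier,Johnston}, among others. Our counting estimates use Pr\"ufer phases, as in~\cite{KS,NV,CMN}, and the multiscale second moment method~\cite{Kistler}.

\section{Proofs}

Throughout we write
$$L:=\log n,\qquad\rho:=\sqrt L,\qquad\ell:=\log(2+k/\rho).$$
The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is assumed large. The number of points in $(a,a']$ is $N(a,a']$.

\subsection{Known results}
We first state the three results on which the proofs depend.

\smallskip\noindent
\textit{Pr\"ufer phases} (\cite[Theorem~1.2]{KN}, \cite[Section~2]{KS}). Let $\gamma_{n-1},\dots,\gamma_1$ be independent and rotation invariant in the unit disc, with $\P(|\gamma_j|^2>u)=(1-u)^{\beta j/2}$. For real $a$ put $\Psi_n(a):=2\pi a/n$ and, for $j=n-1,\dots,1$,
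$$\Psi_j(a):=\Psi_{j+1}(a)+\frac{2\pi a}n+\Delta_j(a),\qquad\Delta_j(a):=-2\im\log\bigl(1-\gamma_je^{i\Psi_{j+1}(a)}\bigr).$$
The functions $\Psi_j$ are increasing. If $\omega$ is independent and uniform on $[0,2\pi]$, then the set $\{a:\Psi_1(a)\in\omega+2\pi\Z\}$ is the periodically extended ensemble.

Time runs downwards from $j=n$. Given the past, $\Delta_j(a)$ is centred, and
\begin{equation}\label{eq:Delta}
|\Delta_j(a)|\le\pi|\gamma_j|,\qquad\Delta_j(a)=2\im\bigl(\gamma_je^{i\Psi_{j+1}(a)}\bigr)+O(|\gamma_j|^2).
\end{equation}
Also, $|\gamma_j|^2\le-\log(1-|\gamma_j|^2)$, and the latter is exponential with mean $2/(\beta j)$. Thus $\Delta_j(a)$ is conditionally sub-Gaussian with variance parameter $C/j$. For $a<a'$ and $\theta:=2\pi(a'-a)/n$, the relative phase $\phi_j:=\Psi_j(a')-\Psi_j(a)$ is the Markov chain
\begin{equation}\label{eq:chain}
\phi_n=\theta,\qquad\phi_j=\phi_{j+1}+\theta+\Upsilon_j,\qquad\Upsilon_j:=2\im\log\frac{1-\gamma_j'}{1-\gamma_j'e^{i\phi_{j+1}}},
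\end{equation}
where $(\gamma_j')$ has the law of $(\gamma_j)$. Each step is an increasing map that commutes with the shift by $2\pi$. Given $\phi_1$, the count $N(a,a']$ is one of the two integers adjacent to $\phi_1/2\pi$ and has mean $\phi_1/2\pi$.

\smallskip\noindent
\textit{Large deviations} (\cite[Theorem~1]{HV}, and~\cite{VV2} for the lower bound when $u=0$). If $s\to\infty$, $k\ge1$ and $k/s\to u\in[0,1)$, then
\begin{equation}\label{eq:HV}
\log\P(N_\infty(s)<k)\sim-\beta I(u)s^2 .
\end{equation}

\smallskip\noindent
\textit{Convexity} (\cite{BL}). Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem). If a probability density on a convex domain is proportional to $e^{-H}$, where $H$ has positive definite Hessian $H''$, then for Lipschitz $F$,
\begin{equation}\label{eq:BL}
\Var F\le\E\sup_{z\ne0}\frac{(\nabla F\cdot z)^2}{H''(z,z)} .
\end{equation}
When only relative positions matter, we set $x_0=0$. Then $(x_1,\dots,x_{n-1})$ has density proportional to $e^{-H}$ on the simplex $0<x_1<\dots<x_{n-1}<n$, where
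\begin{equation}\label{eq:H}
H=-\beta\sum_{0\le i<j<n}\log\sin\frac{\pi(x_j-x_i)}n,\qquad H''(z,z)\ge\beta\sum_{0\le i<j<n}\frac{(z_j-z_i)^2}{\dist(x_i,x_j)^2}.
\end{equation}
Here $z_0=0$ and $\dist$ is the distance on $\R/n\Z$.

\subsection{Counting estimates}

\begin{lem}\label{lem:crowd}
There is $C=C(\beta)$ such that $\P(N(0,r]\ge m)\le e^{-m^2}$ for all $n\ge1$, $0<r\le n$ and integers $m\ge\max(2,Cr)$.
\end{lem}

\begin{proof}
We may assume $m\le n$. The integral of $\prod_{i<j}|z_i-z_j|^\beta$ over $n$ uniform points of the unit circle is $Z_n=\Gamma(1+\beta n/2)/\Gamma(1+\beta/2)^n$. Let $\chi$ be the monic polynomial whose roots form the ensemble of size $n-m$ on the unit circle. By a union bound, H\"older's inequality and rotation invariance,
$$\P(N(0,r]\ge m)\le\binom nm\Bigl(\frac rn\Bigr)^m\Bigl(\frac{2\pi r}n\Bigr)^{\beta m(m-1)/2}\frac{Z_{n-m}}{Z_n}\,\E|\chi(1)|^{\beta m}.$$
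Log-convexity of $\Gamma$ and Stirling's formula give $Z_{n-m}/Z_n\le C^mn^{-\beta m/2}$. By the Selberg integral (see~\cite{KeS}),
$$\E|\chi(1)|^{\beta m}=\prod_{j=0}^{n-m-1}\frac{\Gamma(1+\beta j/2)\,\Gamma(1+\beta j/2+\beta m)}{\Gamma(1+\beta j/2+\beta m/2)^2}.$$
Since $(\log\Gamma)''(1+x)\le1/x$, the logarithm of the $j$th factor is at most $\min(\beta m,\beta m^2/(2j))$. So the product is at most $e^{Cm^2}(n/m)^{\beta m^2/2}$. The powers of $n$ cancel, and we are left with the bound $e^{Cm^2}(r/m)^{m+\beta m(m-1)/2}$, which proves the claim.
\end{proof}

Define
$$J(d):=\min\bigl(n,\lceil n\rho/d\rceil\bigr),\qquad X_J(a,a'):=\frac1{2\pi}\sum_{j=J}^{n-1}\bigl(\Delta_j(a)-\Delta_j(a')\bigr).$$

\begin{lem}\label{lem:Omega}
There is an event $\Omega$ with $\P(\Omega^c)=O(n^{-20})$ on which, for all integers $a$ and $1\le d\le n$,
\begin{equation}\label{eq:count}
\bigl|d-N(a,a+d]-X_{J(d)}(a,a+d)\bigr|\le C\rho,\qquad|X_{J(d)}(a,a+d)|\le C\rho\sqrt{\log(2+d/\rho)},
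\end{equation}
and, if $d\le n/2$ and $J(d)\le j_1\le j_2<n$,
\begin{equation}\label{eq:osc}
\Bigl|\sum_{j=j_1}^{j_2}\frac1j\,e^{i(\Psi_{j+1}(a+d)-\Psi_{j+1}(a))}\Bigr|\le C .
\end{equation}
\end{lem}

\begin{proof}
By periodicity it suffices to prove each bound, for given parameters, with probability $1-O(n^{-24})$. Let $J=J(d)$ and let $\phi_j$ be the chain~\eqref{eq:chain} with $\theta=2\pi d/n$.

Let $\phi_j'$, $j\le J$, be the chain with the same steps started from $\phi_J'=\theta$. The difference $\phi_j-\phi_j'$ stays between two consecutive multiples of $2\pi$, so $|\phi_1-\phi_J-\phi_1'|\le4\pi$. Now $\phi'$ is the relative phase of the ensemble of size $J$ over an arc with $Jd/n\le\rho+1$ points on average. By Lemma~\ref{lem:crowd}, $0\le\phi_1'\le C\rho$ with the required probability. As $\phi_J=(n-J+1)\theta-2\pi X_J(a,a+d)$, the first bound in~\eqref{eq:count} follows. The second is the sub-Gaussian tail bound, since $\sum_{j=J}^{n-1}1/j\le C\log(2+d/\rho)$.

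For~\eqref{eq:osc} we may assume $J<n$, and then $|e^{i\theta}-1|\ge c\rho/J$. Write
$$(e^{i\theta}-1)e^{i\phi_{j+1}}=\bigl(e^{i\phi_j}-e^{i\phi_{j+1}}\bigr)-ie^{i(\phi_{j+1}+\theta)}\Upsilon_j+O(|\gamma_j|^2),$$
divide by $j$ and sum. The first term contributes $O(1/J)$ by summation by parts. The second gives a sub-Gaussian martingale with variance parameter $C/J^2$, which is $O(\rho/J)$ with the required probability. By Bernstein's inequality for exponential variables, the third contributes $O(1/J+L/J^2)$ with the required probability. This is $O(\rho/J)$ because $J\ge\rho$.
\end{proof}

By~\eqref{eq:count}, for a suitable $C_0$ the event $\Omega$ is contained in
$$\C:=\bigl\{\tfrac12(j-i)-C_0\rho\le x_j-x_i\le2(j-i)+C_0\rho\ \text{ for all }i<j\bigr\}.$$
This is a convex subset of the simplex, invariant under shifts of the labels, and $\P(\C^c)=O(n^{-20})$. On $\C$, an arc of length $d$ contains $O(d+\rho)$ points.

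Put $Q_n(k,s):=\E(k-N(0,s])_+$. The number of $i$ with $x_i\le a$ and $x_{i+k}>a+s$ is $(k-N(a,a+s])_+$. Integrating in $a$ over a period gives
\begin{equation}\label{eq:Palm}
Q_n(k,s)=\E(S_0-s)_+ .
\end{equation}

\begin{lem}\label{lem:transfer}
If $k,s=O(\rho)$, then $|Q_n(k,s)-Q_\infty(k,s)|\le n^{-c}Q_\infty(k+1,s)+n^{-10}$.
\end{lem}

\begin{proof}
Take $n'\ge n$ and let $\phi_j$ be the chain~\eqref{eq:chain} for the ensemble of size $n'$, with $\theta=2\pi s/n'$. Then $Q_{n'}(k,s)=\E f_k(\phi_1)$, where $f_k(\phi):=(k-\phi/2\pi)_+$. Let $J:=\lceil n'n^{-\delta}\rceil$ for a small $\delta>0$.

Run from $\phi_J$ the chain without the drift $\theta$. It is a martingale, and it stays between two consecutive multiples of $2\pi$, where $f_k$ is affine. It lies below $\phi_j$, and the difference at $j=1$ has conditional mean $(J-1)\theta$. Hence
\begin{equation}\label{eq:last}
0\le f_k(\phi_J)-\E\bigl(f_k(\phi_1)\mid\phi_J\bigr)\le sn^{-\delta}\I\{\phi_J<2\pi k\}.
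\end{equation}

Next we couple the chain with the diffusion
$$d\varphi=2\pi s\,dt+\frac2{\sqrt{\beta(1-t)}}\im\bigl((e^{i\varphi}-1)\,dB\bigr),\qquad\varphi(0)=0,$$
where the real and imaginary parts of $B$ are independent standard Brownian motions. Put $t_j:=1-j/n'$ and $\zeta_j:=(n'/\beta j)^{1/2}(B(t_j)-B(t_{j+1}))$. Let $\gamma_j'$ have the argument of $\zeta_j$ and $|\gamma_j'|^2=1-e^{-|\zeta_j|^2}$; this is the required law. Then $\Upsilon_j=2\im((e^{i\phi_{j+1}}-1)\zeta_j)$ up to a conditionally centred error whose $100$th moment norm is $O(1/j)$. The same holds for the stochastic integral over $[t_{j+1},t_j]$, with $\varphi(t_{j+1})$ in place of $\phi_{j+1}$. By Burkholder's inequality, the norms $e_j:=\|\phi_j-\varphi(t_j)\|_{100}$ satisfy
$$e_j^2\le C\theta^2+C\sum_{i=j}^{n'-1}\bigl(e_{i+1}^2/i+1/i^2\bigr).$$
Gronwall's inequality gives $e_J^2\le CJ^{-1}(n'/J)^C\le Cn^{C\delta-1}$. Let $\varphi^*:=\varphi(1-n^{-\delta})$. For small $\delta$ we get $\|\phi_J-\varphi^*\|_{100}\le n^{-2/5}$, and so $\P(|\phi_J-\varphi^*|>n^{-1/4})\le n^{-15}$.

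Combining this with~\eqref{eq:last} for $k$ and for $k+1$, we find, uniformly in $n'\ge n$,
\begin{gather*}
|Q_{n'}(k,s)-\E f_k(\varphi^*)|\le n^{-\delta/2}\,\P(\varphi^*<2\pi k+1)+n^{-14},\\
\P(\varphi^*<2\pi k+1)\le\P(\phi_J<2\pi k+2)+n^{-15}\le2Q_{n'}(k+1,s)+n^{-15}.
\end{gather*}
The law of $\varphi^*$ does not depend on $n'$. It remains to use the first line with $n'=n$, and both lines with $n'\to\infty$.
\end{proof}

\subsection{Deformations}
Let $v$ be a Lipschitz, piecewise smooth function on $\R/n\Z$ with $v(0)=0$, and let $|h|\,\|v'\|_\infty\le1/2$. The map $\Phi_h$ that moves each $x_i$ to $x_i+hv(x_i)$ is a bijection of the simplex. By a change of variables,
\begin{equation}\label{eq:change}
\E F=\E\bigl((F\circ\Phi_h)\,W_h\bigr),\qquad W_h:=e^{H-H\circ\Phi_h}\prod_{i=1}^{n-1}\bigl(1+hv'(x_i)\bigr).
\end{equation}

\begin{lem}\label{lem:deform}
We have $W_hW_{-h}\ge\exp(-Ch^2\mathcal E(v))$, where
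$$\mathcal E(v):=\sum_{0<i<n}v'(x_i)^2+\sum_{0\le i<j<n}\frac{(v(x_j)-v(x_i))^2}{\dist(x_i,x_j)^2}.$$
\end{lem}

\begin{proof}
For a pair $i<j$ let $\alpha=\pi(x_j-x_i)/n$ and $\alpha'=\pi h(v(x_j)-v(x_i))/n$. Since $\sin(\alpha+\alpha')\sin(\alpha-\alpha')=\sin^2\alpha-\sin^2\alpha'$, this pair contributes the factor $(1-\sin^2\alpha'/\sin^2\alpha)^\beta$ to $W_hW_{-h}$. The ratio here is at most $1/2$, because $|\alpha'|$ is at most half the distance from $\alpha$ to $\pi\Z$. Each point contributes $1-h^2v'(x_i)^2$. Now use $1-x\ge e^{-2x}$ for $0\le x\le1/2$.
\end{proof}

\subsection{Clusters of large $k$-spacings}
From now on we assume that $k$ is in case (i) or case (ii) of Theorem~\ref{thm:main}; general sequences will be handled by passing to subsequences. Define
\begin{align*}
\text{in case (i):}&\quad D:=(\sigma-\kappa)\rho,&&\Lambda(y):=\Lambda_\kappa\bigl(\kappa+(\sigma-\kappa)y\bigr),&&r:=\delta\rho;\\
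\text{in case (ii):}&\quad D:=\tfrac2\pi\sqrt{L\ell/\beta},&&\Lambda(y):=y^2,&&r:=\rho e^{\ell/2}.
\end{align*}
Here $\delta\in(0,\sigma/20)$ is an arbitrary fixed number, on which constants may depend. In both cases $\Lambda(1)=1$, $\Lambda'(1)>0$, $D\asymp\rho\sqrt\ell$ and $D=O(r)$. Put
$$\tau:=k+D,\qquad R:=\lceil4\tau+2C_0\rho\rceil=O(\tau).$$
Then $r\le\tau/12$ and $\log(\tau/6r)\asymp\ell$. On $\C$,
\begin{equation}\label{eq:R}
|i-j|\le R\ \Rightarrow\ |x_i-x_j|\le3R,\qquad|i-j|>R\ \Rightarrow\ |x_i-x_j|>2\tau .
\end{equation}

Call $i$ a \textit{peak} if $S_i\ge S_j$ whenever $|j-i|\le R$. Almost surely $S_0,\dots,S_{n-1}$ are distinct, so different peaks are more than $R$ apart. Let
$$\xi_i(t):=\I\{i\text{ is a peak},\ S_i>t\},\qquad m(t):=n\,\E\xi_0(t),\qquad p(t):=n\,\P(S_0>t).$$
The constraints here are linear in $(x,t)$. Hence \emph{$m$ and $p$ are log-concave} by Pr\'ekopa's theorem.

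Call $i$ \textit{$t$-bad} if $S_i>t$ and $S_j>t$ for some $j$ with $r<|x_j-x_i|\le10R$. Cut the circle into $\lfloor n/\tau\rfloor$ equal blocks. Let $A(t)$ be the number of blocks that contain a point $x_i$ with $S_i>t$, and let $B(t)$ be the number of those that contain a point $x_i$ with $t$-bad $i$.

Suppose that $\C$ holds, $S_i>t$, and $i$ is not $t$-bad. By~\eqref{eq:R}, the index that maximises $S_j$ subject to $|x_j-x_i|\le r$ is a peak. Therefore
\begin{equation}\label{eq:AB}
A(t)\le B(t)+3\sum_{i=0}^{n-1}\xi_i(t)\qquad\text{on }\C .
\end{equation}

\begin{prop}\label{prop:clusters}
There is $c>0$ such that for every fixed $y$ with $|y-1|\le c$ and $t=k+yD$,
$$p(t)\le n^{1-\Lambda(y)+o(1)},\qquad\E A(t)\ge n^{1-\Lambda(y)-o(1)},\qquad\E B(t)\le n^{1-\Lambda(y)-c}.$$
Consequently, both $m(t)$ and $p(t)$ equal $n^{1-\Lambda(y)+o(1)}$.
\end{prop}

The last assertion follows from the others by~\eqref{eq:AB} and $m\le p$.

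\begin{proof}[\bf Proof in case (i)]
By~\eqref{eq:HV} and Lemma~\ref{lem:transfer}, for $s=t+o(\rho)$,
\begin{equation}\label{eq:QQ}
Q_n(k,s)\sim Q_\infty(k,s)=n^{-\Lambda(y)+o(1)} .
\end{equation}
By~\eqref{eq:Palm}, $\P(S_0>t)\le Q_n(k,t-1)$ and $Q_n(k,t)\le C\rho\,\P(S_0>t)+n\P(\C^c)$. Thus $p(t)=n^{1-\Lambda(y)+o(1)}$. The bound on $\E A(t)$ follows, as a block has $O(\rho)$ points on $\C$.

To bound $\E B(t)$, set $x_0=0$. For integers $j\ge1$ and $r-1\le d\le10R$ consider
$$E:=\C\cap\{t<S_0\le t+r/4,\ S_j>t,\ d\le x_j<d+1\}.$$
Let $v$ vanish outside $[0,d+t]$, equal $1$ on $[r/2,d+t-r/2]$, and be linear in between. Its support has length $O(\rho)$ and its slope is $O(1/\rho)$, so $\mathcal E(v)\le C$ on $\C$. On $E$ we have $v(x_k)=v(x_j)=1$ and $v(x_0)=v(x_{j+k})=0$. Hence $\Phi_h$ maps $E$ into $\{S_0>t+h\}$, and $\Phi_{-h}$ maps $E$ into $\{S_j>t+h\}$. By Lemma~\ref{lem:deform}, the Cauchy--Schwarz inequality and~\eqref{eq:change},
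$$\P(E)\le e^{Ch^2}\,\E\bigl(\sqrt{W_hW_{-h}};E\bigr)\le e^{Ch^2}\,\P(S_0>t+h).$$
For $h=\eta D$ the right-hand side is $n^{C\eta^2-\Lambda(y+\eta)+o(1)}$. With a small fixed $\eta$ this is at most $n^{-\Lambda(y)-c}$, where $c$ does not depend on $y$ near $1$.

There are $O(\rho^2)$ pairs $(j,d)$ for which $E$ is non-empty. Also, $\P(S_0>t+r/4)\le n^{-\Lambda(y)-c}$. By stationarity, the expected number of bad indices in a period is at most $C\rho^2n^{1-\Lambda(y)-c}$. It remains to decrease $c$.
\end{proof}

\begin{proof}[\bf Proof in case (ii)]
Here $\ell\to\infty$, $\rho=o(D)$ and $D=o(k)$. Assume that $y^2\ge1-\varepsilon/2$ and $y\le1.1$. Let $s:=\lfloor t\rfloor-1$. For integer $a$ and $0\le g\le1$ put
$$j_g:=\lceil n^{1-g}J(s)^g\rceil,\qquad Y_a(g):=X_{j_g}(a,a+s)/D,\qquad Y_a:=Y_a(1).$$
Note that $\sum_{j=j_g}^{n-1}1/j=g\ell+O(1)$. Let $E_a:=\Omega\cap\{Y_a\ge y-\ell^{-1/4}\}$. By~\eqref{eq:count}, the following hold on $\Omega$.
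\begin{enumerate}
\item[(a)] If $S_i>t$, then $E_a$ occurs for $a=\lceil x_i\rceil$.
\item[(b)] If $Y_a\ge y'$ for a fixed $y'>y$, then the first point $x_i$ after $a$, which lies within $O(\rho)$ of $a$, has $S_i>t$.
\end{enumerate}

\textit{Exponential moments.} Let $Z$ be a linear combination of two of the variables $Y_a(g)$ with bounded coefficients. It has the form $(2\pi D)^{-1}\sum_{j\ge J(s)}\sum_{q\le4}z_q(j)\Delta_j(a_q)$ with bounded deterministic $z_q(j)$. Put
$$V(Z):=\frac1{2\ell}\sum_{j=J(s)}^{n-1}\frac1j\,\Bigl|\sum_qz_q(j)e^{i\Psi_{j+1}(a_q)}\Bigr|^2 .$$
We have $L/D=O(\rho)$, $J(s)\ge n^\varepsilon$ and $\E|\gamma_j|^2=2/(\beta j+2)$. By~\eqref{eq:Delta} and Taylor's formula, the logarithm of the conditional exponential moment of the $j$th term of $2LZ$ equals the $j$th term of $LV(Z)$ plus $O(\rho^3j^{-3/2})$. These errors sum to $o(1)$. Hence, uniformly in $Z$,
\begin{equation}\label{eq:mgf}
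\E\,n^{2Z-V(Z)}=1+o(1),\qquad\text{and so}\qquad\P\bigl(Z\ge z,\ V(Z)\le z'\bigr)\le2n^{z'-2z}.
\end{equation}
On $\Omega$ we evaluate $V(Z)$ by expanding the square and applying~\eqref{eq:osc} to the cross terms.

\textit{One window.} On $\Omega$ we have $V(Y_a)=1+o(1)$. Taking $Z=yY_a$ gives $\P(E_a)\le n^{-y^2+o(1)}$, and the bound on $p(t)$ follows from (a).

Since always $V(Y_a)\le2+o(1)$, we have $\E n^{4zY_a}\le n^{8z^2+o(1)}$. By the Cauchy--Schwarz inequality, $\Omega^c$ contributes $o(1)$ to the expectation in~\eqref{eq:mgf} for $Z=zY_a$ and $0<z<3/2$. So $\E(n^{2zY_a};\Omega)=n^{z^2+o(1)}$ for these $z$. Using this at $z\pm\eta$, we see that the part of this expectation where $|Y_a-z|>\eta$ is at most $n^{z^2-\eta^2+o(1)}$. As $\eta>0$ is arbitrarily small, it follows that
\begin{equation}\label{eq:lower}
\P(Y_a\ge z,\ \Omega)\ge n^{-z^2-o(1)},\qquad0<z<3/2 .
\end{equation}

Now fix a small $\eta>0$ with $1/\eta$ an integer. Let $F_a$ be the part of $E_a$ on which $Y_a(g)\ge gy-\eta$ for all $g\in\{0,\eta,2\eta,\dots,1\}$. For $Z=yY_a+4\eta(gY_a-Y_a(g))$ we have on $\Omega$
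$$V(Z)=y^2+16\eta^2g(1-g)+o(1)\le y^2+4\eta^2+o(1).$$
If $E_a$ occurs and the condition fails at $g$, then $Z\ge y^2+4\eta^2-o(1)$. Therefore
\begin{equation}\label{eq:irregular}
\P(E_a\setminus F_a)\le n^{-y^2-4\eta^2+o(1)} .
\end{equation}

\textit{Two windows.} Put $g(d):=\min(1,\ell^{-1}\log_+(d/\rho))$, and
$$g^*(d):=\begin{cases}g(d),&0\le d\le s/2,\\ \max\bigl(1/3,\,g(|d-s|)\bigr),&s/2<d\le11R.\end{cases}$$
We claim that, with $C$ independent of $\eta$,
\begin{equation}\label{eq:pair}
\P(F_a\cap F_{a+d})\le n^{-y^2(1+g^*(d))+C\eta}.
\end{equation}

If $d\le s/2$, let $g$ be the largest multiple of $\eta$ not exceeding $g(d)$, and take $Z=y(Y_a+Y_{a+d}(g))$. The four endpoints are at mutual distances at least $d$, and $j_g\ge cJ(d)$ when $g>0$. Hence $V(Z)=y^2(1+g)+o(1)$ on $\Omega$. On $F_a\cap F_{a+d}$ we have $Z\ge y^2(1+g)-y\eta-o(1)$, and~\eqref{eq:pair} follows from~\eqref{eq:mgf}.

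If $d>s/2$, let $g=g(|d-s|)$. All pairs of endpoints other than $(a+s,a+d)$ are at distance at least $s/2$. For that pair we use~\eqref{eq:osc} where it applies and the trivial bound elsewhere. This gives $V(Y_a+Y_{a+d})\le3-g+o(1)$ on $\Omega$. Taking $Z=\frac{2y}{3-g}(Y_a+Y_{a+d})$ yields the bound $n^{-4y^2/(3-g)+o(1)}$. It implies~\eqref{eq:pair} because $4/(3-g)\ge\max(4/3,1+g)$.

The number of integers $d\le11R$ with $g^*(d)\le g$ is at most $C\rho e^{g\ell}\le n^{(1-\varepsilon)g+o(1)}$. Since $y^2\ge1-\varepsilon/2$, we conclude that for $0\le g_0\le1$,
\begin{equation}\label{eq:sum}
\sum_{d:\ g^*(d)\ge g_0}\P(F_a\cap F_{a+d})\le n^{-y^2-\varepsilon g_0/2+C\eta}.
\end{equation}

\textit{Conclusion.} On $\Omega$, a bad index produces by (a) an event $E_a\cap E_{a+d}$ with $r-1\le d\le11R$, so that $g^*(d)\ge1/3$. Either $F_a\cap F_{a+d}$ occurs, or one of $E_a\setminus F_a$ and $E_{a+d}\setminus F_{a+d}$ does. Each of these events accounts for $O(1)$ blocks. By~\eqref{eq:irregular} and~\eqref{eq:sum},
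$$\E B(t)\le n^{1-y^2-4\eta^2+o(1)}+n^{1-y^2-\varepsilon/6+C\eta}.$$
This is the required bound if $\eta$ is small in terms of $\varepsilon$.

Finally, let $U$ count the integers $a$ in the middle third of a given block for which $F_a$ occurs and $Y_a\ge y+\eta^2$. As $(y+\eta^2)^2<y^2+4\eta^2$, the bounds~\eqref{eq:lower} and~\eqref{eq:irregular} give $\E U\ge\tau n^{-y^2-C\eta}$. By~\eqref{eq:sum} with $g_0=0$, $\E U^2\le\tau n^{-y^2+C\eta}$. Thus
$$\P(U>0)\ge(\E U)^2/\E U^2\ge\tau n^{-y^2-3C\eta}.$$
By (b), $\E A(t)\ge\frac12n^{1-y^2-3C\eta}$, and $\eta$ is arbitrarily small.
\end{proof}

\subsection{The Gumbel limit}
By Proposition~\ref{prop:clusters} and continuity of $m$, there is $b=\tau+o(D)$ with $m(b)=1$. Put
$$\lambda:=\Lambda'(1)L/D\asymp\sqrt{L/\ell}.$$
The concave functions $y\mapsto L^{-1}\log m(k+yD)$ converge near $y=1$ to the differentiable function $1-\Lambda$. Hence
\begin{equation}\label{eq:slope}
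(\log m)'(t)\sim-\lambda\qquad\text{whenever }t=\tau+o(D),
\end{equation}
for both one-sided derivatives. The same is true for $p$. In particular, $m(b+u/\lambda)\to e^{-u}$ uniformly for bounded $u$. We will also use the lower level
$$t_*:=b-5\lambda^{-1}\log L=\tau+o(D),\qquad m_*:=m(t_*)=L^{5+o(1)} .$$
By Proposition~\ref{prop:clusters} we can choose $w$, a small constant multiple of $D$, such that
\begin{equation}\label{eq:w}
w\le r,\qquad\E B(\tau-w)\le n^{-c},\qquad p(\tau+w)\le n^{-c}.
\end{equation}

The next lemma is the main step. It says that the height of a high peak carries almost no information about the other high peaks.

\begin{lem}\label{lem:thin}
Let $t=b+O(1/\lambda)$. Uniformly over all functions $F$ of $(S_j\xi_j(t_*))_{0<j<n}$ with values in $[0,1]$,
$$\E\bigl(F\mid\xi_0(t)=1\bigr)-\E\bigl(F\mid\xi_0(t_*)=1\bigr)\to0 .$$
\end{lem}

\begin{proof}
Set $x_0=0$ and $h:=t-t_*$. Then $h=o(D)$ and $h^2/\ell=O(L^{-1}\log^2L)\to0$. Define
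$$v(x):=\min\Bigl(1,\ \frac{\log_+\bigl(\tau/(2\dist(x,\tau))\bigr)}{\log(\tau/6r)}\Bigr).$$
This function equals $1$ within distance $3r$ of $\tau$ and vanishes outside $(\tau/2,3\tau/2)$. Also, $h\|v'\|_\infty\to0$.

We first check that $\mathcal E(v)\le C/\ell$ on $\C$. Split the circle into the shells $2^qr\le\dist(x,\tau)<2^{q+1}r$, $q\ge1$, and the central arc, numbered $q=0$. Shell $q$ contains $O(2^qr)$ points. For two points in shells $q\le q'$, the difference quotient of $v$ is at most $C(q'-q+1)/(\ell2^{q'}r)$, and it vanishes unless $q\le C\ell$. The same bound with $q'=q$ holds for $v'$. Therefore
$$\mathcal E(v)\le\frac C{\ell^2}\sum_{q\le C\ell}\ \sum_{q'\ge q}(q'-q+1)^22^{q-q'}\le\frac C\ell .$$

Let $\P_*$ be the law conditioned on $\xi_0(t_*)=1$. Let $\Gamma$ be the event that $\C$ holds, $0$ is not $(\tau-w)$-bad, and $S_j\le\tau+w$ whenever $|x_j|\le r$. On $\C$, a block contains at most one peak, and a point is within distance $r$ of at most one peak. By stationarity and~\eqref{eq:w},
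$$m_*\P_*(\Gamma^c)\le n\P(\C^c)+\E B(\tau-w)+p(\tau+w)\to0 .$$

Consider the action of $\Phi_{\pm h}$ on $\Gamma\cap\{\xi_0(t_*)=1\}$. Every $S_j$ changes by at most $h$. Those with $S_j\le\tau-w$ therefore stay below $t_*-h$. The remaining indices, taken modulo $n$, are of two kinds.
\begin{itemize}
\item If $\dist(x_j,0)\le r$, then $v(x_j)=0$ and $v(x_{j+k})=1$, so $S_j$ changes by exactly $\pm h$.
\item If $\dist(x_j,0)>10R$, then $v(x_j)=v(x_{j+k})=0$, so $S_j$ does not change.
\end{itemize}
By~\eqref{eq:R}, indices of the first kind are within $R$ of $0$ and more than $R$ away from those of the second kind. Consequently $0$ remains the only peak of the first kind, $S_0$ changes by $\pm h$, and $F$ does not change.

Put
$$U_\pm:=\frac{m_*}{m(t_*\pm h)}\,W_{\pm h}\,\I_\Gamma .$$
By~\eqref{eq:change} and the preceding paragraph,
\begin{equation}\label{eq:U}
\E_*U_\pm\le1,\qquad\E_*(FU_+)\le\E\bigl(F\mid\xi_0(t)=1\bigr).
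\end{equation}
Log-concavity gives $m_*^2\ge m(t_*+h)\,m(t_*-h)$. With Lemma~\ref{lem:deform}, this shows that on $\Gamma$,
$$U_+U_-\ge e^{-Ch^2/\ell}=1-o(1).$$
Hence
$$\E_*\bigl(\sqrt{U_+}-\sqrt{U_-}\bigr)^2\le2-2\,\E_*\sqrt{U_+U_-}\le o(1).$$
Since $\max(U_+,U_-)\ge1-o(1)$ on $\Gamma$, it follows that $\E_*(1-U_+)_+\to0$. By~\eqref{eq:U}, $\E(F\mid\xi_0(t)=1)\ge\E_*F-o(1)$. The same inequality for $1-F$ completes the proof.
\end{proof}

Let $u_0,\dots,u_{n-1}$ be real numbers, which may depend on $n$ and are uniformly bounded. We assume that
\begin{equation}\label{eq:either}
\text{either all $u_i$ are equal, or $p(t)\sim m(t)$ whenever $t=\tau+o(D)$.}
\end{equation}
The second option is needed only for Theorem~\ref{thm:fixed}. Put $\mu_n:=\frac1n\sum_ie^{-u_i}$.

\begin{lem}\label{lem:LLN}
Under~\eqref{eq:either}, $\ m_*^{-1}\sum_ie^{-u_i}\xi_i(t_*)-\mu_n\to0$ in probability.
\end{lem}

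\begin{proof}
Fix $\eta>0$ and put $t_\pm:=t_*\pm\eta/\lambda$. Let $f$ rise linearly from $0$ to $1$ on one of the intervals $[t_-,t_*]$ and $[t_*,t_+]$, and be constant on either side of it. Define
$$Z:=\sum_{\text{peaks }i}e^{-u_i}f(S_i),\qquad\widetilde Z:=\max_T\sum_{i\in T}e^{-u_i}f(S_i),$$
where $T$ runs over the subsets of $\Z/n\Z$ whose elements are more than $R$ apart. The two choices of $f$ give an upper and a lower bound for the sum in the lemma. By~\eqref{eq:slope}, $\E Z/(m_*\mu_n)$ lies between $e^{-\eta}-o(1)$ and $e^\eta+o(1)$. As $\eta$ is arbitrary, it suffices to show that $(Z-\E Z)/m_*\to0$ in probability.

The peaks form an admissible set, so $Z\le\widetilde Z$. On $\C$, each $i\in T$ with $f(S_i)>0$ that is not $(\tau-w)$-bad has a peak at least as high within distance $r$. Different elements of $T$ give different peaks and lie in different blocks. Hence $\widetilde Z\le Z+CB(\tau-w)$ on $\C$ if all $u_i$ are equal. Under the second option in~\eqref{eq:either}, we use instead $\E(\widetilde Z-Z)\le C(p(t_-)-m(t_-))$. In both cases $\E(\widetilde Z-Z)=o(m_*)$. So it is enough to prove that $\Var(\widetilde Z\mid\C)=o(m_*^2)$.

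We apply~\eqref{eq:BL} on the convex set $\C$. The function $\widetilde Z$ is Lipschitz, and almost everywhere
$$|\nabla\widetilde Z\cdot z|\le C\lambda\sum_{i\in T}|z_{i+k}-z_i|,$$
where $T$ is a maximising set all of whose elements have $S_i>t_-$, and $z$ is extended periodically. Here $C$ depends on $\eta$. On $\C$ we have $|T|\le A(t_-)$, so $\E(|T|\mid\C)\le Cm_*$ by~\eqref{eq:AB} and~\eqref{eq:w}.

Let $H_i(z)$ be the part of the last sum in~\eqref{eq:H} that comes from pairs in $\{i,\dots,i+k\}$. On $\C$, $x_{j'}-x_j\le C\rho(j'-j)$ for $j<j'$. If $P\subset P'\subset\{i,\dots,i+k\}$ are integer intervals with $|P'|\le2|P|$, then the squared difference of the averages of $z$ over $P$ and $P'$ is at most
$$\frac1{|P||P'|}\sum_{j\in P,\,j'\in P'}(z_j-z_{j'})^2\le CL\,H_i(z).$$
We can pass from $\{i\}$ up to the whole window and down to $\{i+k\}$ in $O(L)$ such steps. Thus $(z_{i+k}-z_i)^2\le CL^3H_i(z)$. The windows with $i\in T$ are disjoint, and $\lambda^2\le CL$. By the Cauchy--Schwarz inequality,
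$$(\nabla\widetilde Z\cdot z)^2\le CL^4\,|T|\,H''(z,z).$$
Therefore $\Var(\widetilde Z\mid\C)\le CL^4m_*=o(m_*^2)$.
\end{proof}

\begin{prop}\label{prop:Poisson}
Under~\eqref{eq:either}, the probability that no peak $i$ has $S_i>b+u_i/\lambda$ is $e^{-\mu_n}+o(1)$.
\end{prop}

\begin{proof}
Put $t_i:=b+u_i/\lambda$ and $\pi_i:=m(t_i)/m_*\sim e^{-u_i}/m_*$. By telescoping,
$$\prod_i\bigl(1-\xi_i(t_i)\bigr)-\prod_i\bigl(1-\pi_i\xi_i(t_*)\bigr)=\sum_i\bigl(\pi_i\xi_i(t_*)-\xi_i(t_i)\bigr)F_i,$$
where $F_i:=\prod_{j<i}(1-\xi_j(t_j))\prod_{j>i}(1-\pi_j\xi_j(t_*))$. The $i$th term on the right has expectation
$$\frac{m(t_i)}n\Bigl(\E\bigl(F_i\mid\xi_i(t_*)=1\bigr)-\E\bigl(F_i\mid\xi_i(t_i)=1\bigr)\Bigr).$$
By stationarity and Lemma~\ref{lem:thin}, this is $o(1/n)$ uniformly in $i$. Since $\max_i\pi_i\to0$, Lemma~\ref{lem:LLN} shows that the second product differs from $e^{-\mu_n}$ by $o(1)$ in probability, and hence in mean.
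\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The maximum of $(S_i)$ is attained at a peak. Proposition~\ref{prop:Poisson} with equal $u_i$ therefore gives $\lambda(M_n^{(k)}-b)\tod G$ in cases (i) and (ii). The relations $b=k+D+o(D)$ and $\lambda=\Lambda'(1)L/D$ are the stated asymptotics.

For a general sequence $k_n$, define $b_n$ and $b_n+1/a_n$ as the quantiles of $M_n^{(k)}$ at the levels $\P(G\le0)$ and $\P(G\le1)$. Every subsequence has a further subsequence in case (i) or (ii). Along it, $\lambda(b_n-b)\to0$ and $a_n\sim\lambda$ by the convergence just proved. The theorem follows.
\end{proof}

\subsection{Fixed $k$}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fixed}]
We are in case (i) with $\kappa=0$, so $\sigma=4/(\pi\sqrt\beta)$ and $\lambda=a_n$. Let $t=\tau+o(\rho)$, so that $p(t)=n^{o(1)}$. We claim that $p(t)\sim m(t)$; that is, given $S_0>t$, the index $0$ is a peak with probability tending to one. Set $x_0=0$.

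A block has $O(\rho)$ points on $\C$. So by~\eqref{eq:w} we may assume that $\C$ holds and $0$ is not $t$-bad. If $0$ is not a peak, then $S_j>S_0$ for some $j\ne0$ with $|x_j|\le r$. If $j>0$, then $x_1\le r$. If $j<0$, then $x_{k-1}\ge x_{j+k}\ge x_k-r$. Both are impossible for $k=1$. For $k\ge2$, by reflection symmetry it suffices to prove that
\begin{equation}\label{eq:edge}
\limsup_{n\to\infty}\P(x_1\le\delta\rho\mid S_0>t)\le2\delta/\sigma,
\end{equation}
since $\delta$ is arbitrarily small and $m$ and $p$ do not depend on it.

Condition on all points other than $x_1,\dots,x_{k-1}$. The density of these $k-1$ points is proportional to $\prod_{i<j}\sin^\beta(\pi(x_j-x_i)/n)\prod_ie^{-U(x_i)}$, where $U$ is the potential of the fixed points. On $(0,x_k)$ we have $U''(x)\ge\beta\sum_{j=k}^{n}(x_j-x)^{-2}$. This is at least $c/\rho$ if $x_{k+\lceil\rho\rceil}\le C\rho$, a condition on the fixed points that holds on $\C$.

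Let $\bar x$ be the average of $x_1,\dots,x_{k-1}$. We integrate by parts along the vector field $(x_i-\bar x)_{0<i<k}$, whose divergence is $k-2$. The density vanishes on the boundary, and $\alpha\cot\alpha\le1$ on $(0,\pi)$. So, conditionally,
$$\frac c\rho\,\E\sum_{i=1}^{k-1}(x_i-\bar x)^2\le\E\sum_{i=1}^{k-1}(x_i-\bar x)\bigl(U'(x_i)-U'(\bar x)\bigr)\le k-2+\beta\binom{k-1}2 .$$
Hence $\E(|x_1-\bar x|\mid S_0>t)=O(\sqrt\rho)$. By reflection symmetry, $\E(\bar x\mid S_0>t)\ge t/2$. Thus the conditional mean $\mu$ of $x_1$ is at least $(\sigma/2-o(1))\rho$.

The function $\psi(x):=-\log\P(x_1>x\mid S_0>t)$ is convex by Pr\'ekopa's theorem, and $\psi(0)=0$. Given $S_0>t$, the variable $\psi(x_1)$ is standard exponential, so $\psi(\mu)\le1$ by Jensen's inequality. Therefore $\psi(x)\le x/\mu$ on $[0,\mu]$. This proves~\eqref{eq:edge} and the claim.

Now for every real $u$ and $t=b+u/\lambda$ we have $p(t)\to e^{-u}$. By~\eqref{eq:QQ}, \eqref{eq:Palm}, log-concavity of $p$ and~\eqref{eq:slope} for $p$,
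$$n\lambda Q_\infty(k,t)\sim n\lambda Q_n(k,t)=\lambda\int_t^\infty p(s)\,ds\sim p(t).$$
By monotonicity, each condition in~\eqref{eq:centring} is equivalent to $\lambda(b_n-b)\to0$. This proves the first assertion.

Finally, $p(t)-m(t)\to0$ for these $t$. So with probability tending to one, every $i$ with $S_i>t$ is a peak. Apply Proposition~\ref{prop:Poisson} with $u_i=y_q-\log k$ for $i\equiv q\bmod k$. The joint distribution function of the $k$ normalised maxima at $(y_0,\dots,y_{k-1})$ then tends to $\prod_q\exp(-e^{-y_q})$.
\end{proof}

\begin{proof}[\bf Proof of the Corollary]
Let $\beta=2$ and $z=\pi s/2\to\infty$. By~\cite{DIKZ},
$$\log\P(N_\infty(s)=0)=-\frac{z^2}2-\frac14\log z+\frac{\log2}{12}+3\zeta'(-1)+o(1).$$
By~\cite{BTW}, which rests on the eigenvalue asymptotics of~\cite{Fuchs}, for each fixed $q$,
$$\frac{\P(N_\infty(s)=q)}{\P(N_\infty(s)=0)}\sim\prod_{j=0}^{q-1}\frac{j!\,e^{2z}}{4\sqrt\pi\,8^jz^{j+1/2}} .$$
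In particular, $Q_\infty(k,s)\sim\P(N_\infty(s)=q)$ with $q=k-1$. Since $a_n=\pi w_n/2$ and $\log n=w_n^2/2$, we obtain
$$\log\bigl(na_nQ_\infty(k,s)\bigr)=\frac{w_n^2-(z-2q)^2}2+\log w_n-\Bigl(\frac14+\frac{q^2}2\Bigr)\log z+c_k+o(1).$$
The right-hand side tends to zero for $z=w_n+2q+w_n^{-1}\bigl((\frac34-\frac{q^2}2)\log w_n+c_k\bigr)$. It remains to apply Theorem~\ref{thm:fixed} with $b_n=2z/\pi$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BTW} E.~Basor, C.~Tracy and H.~Widom (1992). Asymptotics of level-spacing distributions for random matrices. \textit{Phys. Rev. Lett.} 69.
\bibitem{BB} G.~Ben Arous and P.~Bourgade (2013). Extreme gaps between eigenvalues of random matrices. \textit{Ann. Probab.} 41.
\bibitem{Boursier} J.~Boursier (2021). Optimal local laws and CLT for the circular Riesz gas. arXiv:2112.05881.
\bibitem{BL} H.~Brascamp and E.~Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \textit{J. Funct. Anal.} 22.
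\bibitem{Charlier} C.~Charlier (2026). Largest gaps between bulk eigenvalues of unitary-invariant random Hermitian matrices. arXiv:2602.07524.
\bibitem{CMN} R.~Chhaibi, T.~Madaule and J.~Najnudel (2018). On the maximum of the C$\beta$E field. \textit{Duke Math. J.} 167.
\bibitem{DD} P.~Deheuvels and L.~Devroye (1984). Strong laws for the maximal $k$-spacing when $k\le c\log n$. \textit{Z. Wahrsch. Verw. Gebiete} 66.
\bibitem{DIKZ} P.~Deift, A.~Its, I.~Krasovsky and X.~Zhou (2007). The Widom--Dyson constant for the gap probability in random matrix theory. \textit{J. Comput. Appl. Math.} 202.
\bibitem{FW} R.~Feng and D.~Wei (2018). Large gaps of CUE and GUE. arXiv:1807.02149.
\bibitem{FP} J.~Fr\"ohlich and C.~Pfister (1981). On the absence of spontaneous symmetry breaking and of crystalline ordering in two-dimensional systems. \textit{Comm. Math. Phys.} 81.
\bibitem{Fuchs} W.~Fuchs (1964). On the eigenvalues of an integral equation arising in the theory of band-limited signals. \textit{J. Math. Anal. Appl.} 9.
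\bibitem{Gap1} \textit{Gap probabilities for the circular $\beta$-ensemble}. Preprint, arXiv:2612.48946.
\bibitem{HV} D.~Holcomb and B.~Valk\'o (2015). Large deviations for the $\mathrm{Sine}_\beta$ and $\mathrm{Sch}_\tau$ processes. \textit{Probab. Theory Related Fields} 163.
\bibitem{Johnston} S.~Johnston (2026). Log-concavity and concentration bounds for $\beta$-ensemble gaps. arXiv:2601.04869.
\bibitem{KeS} J.~Keating and N.~Snaith (2000). Random matrix theory and $\zeta(1/2+it)$. \textit{Comm. Math. Phys.} 214.
\bibitem{KN} R.~Killip and I.~Nenciu (2004). Matrix models for circular ensembles. \textit{Int. Math. Res. Not.} 2004, no.~50.
\bibitem{KS} R.~Killip and M.~Stoiciu (2009). Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles. \textit{Duke Math. J.} 146.
\bibitem{Kistler} N.~Kistler (2015). Derrida's random energy models: from spin glasses to the extremes of correlated random fields. In \textit{Lecture Notes in Math.} 2143, Springer.
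\bibitem{Gap2} \textit{Large-gap asymptotics for $\beta$-ensembles}. Preprint, arXiv:2612.43767.
\bibitem{MV} A.~Mijatovi\'c and V.~Vysotsky (2016). On the weak limit law of the maximal uniform $k$-spacing. \textit{Adv. Appl. Probab.} 48(A), 235--238.
\bibitem{NV} J.~Najnudel and B.~Vir\'ag (2021). Uniform point variance bounds in classical beta ensembles. \textit{Random Matrices Theory Appl.} 10.
\bibitem{Nakano} F.~Nakano (2014). Level statistics for one-dimensional Schr\"odinger operators and Gaussian beta ensemble. \textit{J. Stat. Phys.} 156.
\bibitem{PZ} E.~Paquette and O.~Zeitouni (2022). The extremal landscape for the C$\beta$E ensemble. arXiv:2209.06743.
\bibitem{VV1} B.~Valk\'o and B.~Vir\'ag (2009). Continuum limits of random matrices and the Brownian carousel. \textit{Invent. Math.} 177.
\bibitem{VV2} B.~Valk\'o and B.~Vir\'ag (2010). Large gaps between random eigenvalues. \textit{Ann. Probab.} 38.
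\bibitem{Watson} G.~Watson (1954). Extreme values in samples from $m$-dependent stationary stochastic processes. \textit{Ann. Math. Statist.} 25.
\end{thebibliography}

\end{document}
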